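# The Limits of Regression Model Selection Under Serial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lusompa (2025) argues that cross validation and information criteria are asymptotically optimal under little more than a law of large numbers. This paper determines how much serial correlation such a result can tolerate. The setting is least squares with nonrandom regressors, Li's condition on the candidate set, and stationary Gaussian errors whose spectral density is bounded above and away from zero.

Consider all errors with mixing coefficients $O(r(n))$. Under a leverage condition, $h$-block cross validation with nonrandom $h=o(T)$ is optimal throughout this class if and only if $\sum_{2^l\le T}r(h+2^l)\to0$. Some block length therefore works exactly when $r(n)=o(1/\log n)$. A new criterion, which uses $r$ and needs dimensions $o(T)$, is optimal whenever $r(n)\to0$. No selection rule of any kind is optimal for all strongly mixing errors, even with two nested candidates, a fixed mean function and a fixed error process. If the spectral density is only known to lie in $[1,\kappa]$, the best loss ratio that can be guaranteed over nested candidate sets is exactly $\kappa$.

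## 1 Introduction

A model selection rule is asymptotically optimal if the loss of the model it picks, divided by the smallest loss among the candidates, tends to one in probability. With independent errors, the classical results of this kind are due to Shibata (1981), Li (1987) and Andrews (1991). Lusompa (2025) states a much broader one. It covers leave-one-out cross validation (LOO CV), the $h$-block CV of Burman et al. (1994), and every information criterion with a vanishing penalty. The errors may be autocorrelated, provided the regression scores obey a law of large numbers.

The claim about arbitrary penalties conflicts with the known inefficiency of BIC (Shao, 1997), but that defect could be cured by a better penalty. The question here is whether any block length, any penalty, or any other rule can be optimal at this level of generality, and if not, where the limit lies.

Earlier work on CV with correlated errors gives sufficient conditions. Chu and Marron (1991) and Hall et al. (1995) study leaving out blocks to choose a kernel bandwidth, and the latter obtain first-order optimality for suitable block lengths. Hansen (2010) shows that leaving out blocks gives an approximately unbiased criterion for multi-step forecasts. Zhang et al. (2013) prove optimality of jackknife averaging under a restrictive condition on the candidate models.

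The same is true of penalized criteria. Cheng et al. (2015) obtain an optimal feasible Mallows criterion for generalized least squares under summability conditions on the moving average coefficients. Caron et al. (2021) allow general Gaussian dependence and prove oracle inequalities with a constant larger than one (see also Caron Parte et al., 2026).

On the negative side, it is well known that trend and correlation can be confused (Hart, 1991; Opsomer et al., 2001). Pötscher (2002) and Müller (2007) prove impossibility results for estimating spectra and long-run variances. These do not settle the selection problem, since a rule can misjudge the noise and still choose a nearly best model. I know of no earlier necessary and sufficient mixing condition for this problem, either for $h$-block CV or for arbitrary rules.

This paper gives both, for least squares with nonrandom regressors and stationary Gaussian errors with spectral density bounded above and away from zero. The main lower bound, Theorem 2, shows that strong mixing is not enough for any rule. Theorem 4 shows that any known mixing rate, however slow, is enough. Theorem 1 shows that $h$-block CV stops well short of this, at the rate $1/\log n$. Theorem 3 gives the exact cost of dropping mixing for nested models. The counterexamples satisfy Lusompa's Assumption 1, so Theorems 1 and 3 of that paper do not hold as stated.

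Section 2 sets up the problem. Section 3 contains the theorems, Section 4 discusses their consequences, and Section 5 concludes. Supporting lemmas are in the appendix.

**Some notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\iota=\sqrt{-1}$. The constant $C$ may change from line to line. For a function $g$ on $[-\pi,\pi]$, $\int g$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. For even $g$, $\gamma_j(g)=\int g(\omega)\cos j\omega$, and $\Gamma(g)$ is the $T\times T$ matrix $(\gamma_{i-j}(g))$. Its eigenvalues lie between $\inf g$ and $\sup g$.

## 2 Preliminaries for Selection Rules, Mixing, and Cosine Regressions

The data are
$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,T.$$
The means and regressors are nonrandom and may depend on $T$. The errors are the first $T$ terms of one centered stationary Gaussian sequence with spectral density $f$, so their covariance matrix is $\Gamma(f)$.

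Each model $\alpha$ in a finite set $\mathcal A_T$ is fitted by least squares. It has hat matrix $P=P(\alpha)$, rank $p(\alpha)\ge1$ and residual vector $e=(I-P)y$. Its loss and risk are
$$L(\alpha)=\|\mu-Py\|^2,\qquad R(\alpha)=EL(\alpha)=B(\alpha)+V(\alpha),$$
where $B=\|(I-P)\mu\|^2$ and $V=\operatorname{tr}(P\Gamma(f))$. Thus $L/T$ is the integrated mean squared error in Lusompa (2025).

A *rule* is any measurable, possibly randomized, choice $\hat\alpha$ based on the data. It is *asymptotically optimal* if
$$\Theta_T=\frac{L(\hat\alpha)}{\min_\alpha L(\alpha)}\xrightarrow{p}1.$$
The $h$-block rule minimizes $CV(\alpha)=\sum_i(y_i-\tilde\mu_{-i})^2$, where $\tilde\mu_{-i}$ is fitted without the observations $j$ with $|j-i|\le h$. LOO CV is the case $h=0$.

Write $S_hg=\sum_{|j|\le h}\gamma_j(g)\cos j\omega$ for a Fourier partial sum. Then $\Gamma(S_hg)$ is $\Gamma(g)$ with the entries $|i-j|>h$ set to zero, and $\|S_hg\|_\infty\le(2h+1)\int|g|$. For a projection $P$ of rank $p$, let $w_P(\omega)$ be the squared norm of the projection of the vector $(e^{\iota i\omega})_{i\le T}$. Then
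$$0\le w_P\le T,\qquad \int w_P=p,\qquad \operatorname{tr}(P\Gamma(g))=\int w_P\,g.\tag{1}$$

Let $\rho(n)$ be the maximal correlation between $\sigma(\varepsilon_i:i\le0)$ and $\sigma(\varepsilon_i:i\ge n)$. For Gaussian sequences it equals the supremum over linear combinations, and the strong mixing coefficient lies between $\rho(n)/2\pi$ and $\rho(n)$ (Kolmogorov and Rozanov, 1960). Every rate below is therefore also a strong mixing rate.

Let $H_n(g)$ be the operator norm of the infinite matrix $(\gamma_{n+s+t}(g))_{s,t\ge0}$. If $0<a\le f\le b$, then
$$H_n(f)/b\le\rho(n)\le H_n(f)/a.\tag{2}$$
We also have
$$H_n(g)\le\|g\|_\infty,\qquad H_n(g)\le\pi\sup_{j\ge n}\,(j-n+1)|\gamma_j(g)|,\tag{3}$$
where the second bound is Hilbert's inequality.

All counterexamples use $\mu_i=m(t_i)$, with $t_i=(i-\frac12)/T$ and $m$ a fixed continuous function. The *cosine regression of dimension $d$* has regressors $\cos(\pi jt_i)$, $0\le j<d$. Its hat matrix $\Pi_d$ has diagonal entries at most $2d/T$. I call $\{|\omega|\le\pi d/T\}$ its *band* and write $[g]_d$ for the average of $g$ over the band. A model is misspecified if $B(\alpha)>0$.

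Several error processes are built from $K_n(\omega)=|n^{-1}\sum_{i=1}^ne^{\iota i\omega}|^2$, the spectral density of a simple moving average. It satisfies
$$0\le K_{2n}\le K_n\le1,\qquad K_n(\omega)\ge1-\frac{n^2\omega^2}{12},\qquad \gamma_j(K_n)=\frac{(1-|j|/n)_+}{n}.\tag{4}$$
A *hump* is a finite sum $g=\sum_lc_lK_{2^l}$ with weights $c_l\ge0$ that add to 4. Its *scales* are the $2^l$ with $c_l>0$. By (4), $\int g$ is at most 4 divided by the smallest scale.

Suppose $g_1,g_2,\dots$ are humps and every scale of $g_{k+1}$ exceeds every scale of $g_k$. Then $4\ge g_1\ge g_2\ge\dots\ge0$, so
$$f=1+g_1-g_2+g_3-\cdots\tag{5}$$
converges in $L^1$ and satisfies $1\le f\le5$. The partial sum $f_k$ through $g_k$ obeys the same bounds, $|f-f_k|\le g_{k+1}$, and $f_k(0)=1$ for even $k$. Since $\sum_{2^l>j}2^{-l}\le2/j$, (2)–(4) give, for $j,n\ge1$,
$$|\gamma_j(f)|\le\frac2j\sup_{2^l>j}c_l,\qquad \rho(n)\le2\pi\sup_{2^l>n}c_l.\tag{6}$$

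## 3 Limits of Model Selection Under Serial Correlation

Section 3.1 treats $h$-block CV. Section 3.2 gives the lower bounds for arbitrary rules, and Section 3.3 constructs an optimal rule for a known mixing rate. Throughout, $r(n)$ is a positive nonincreasing sequence.

### 3.1 Cross-Validation

**Assumption 1.**

(a) There are constants with $0<a\le f\le b<\infty$.

(b) For some integer $q\ge1$, $\sum_{\alpha\in\mathcal A_T}\{B(\alpha)+p(\alpha)\}^{-q}\to0$.

**Assumption 2.** $\lambda_T=(2h+1)\max_{\alpha,i}P_{ii}(\alpha)\to0$.

Assumption 1(a) makes $R$ comparable to $B+p$. Assumption 1(b) is the condition of Li (1987). For distinct nested models it holds with $q=2$ as soon as the smallest risk diverges. Assumption 2 makes the total leverage of a deleted block negligible, and it is used only for CV.

**Theorem 1.** *Let $h=h_T$ be nonrandom with $h/T\to0$, and put*
$$\Lambda_T=\sum_{l\ge0:\ 2^l\le T}r(h+2^l).$$

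*(a) If $\Lambda_T\to0$, then $h$-block CV is asymptotically optimal whenever Assumptions 1 and 2 hold and $\rho(n)=O(r(n))$.*

*(b) Otherwise there are a continuous $m$, an error process with $\rho(n)=O(r(n))$, and two misspecified cosine regressions of dimension at most $T^{2/5}$, such that Assumptions 1 and 2 hold and $h$-block CV has $\Theta_T\xrightarrow{p}\infty$ along a subsequence.*

*Proof.* Lemma 2 shows that if $\|\Gamma(S_hf)\|$ is bounded, then uniformly in $\alpha$,
$$CV(\alpha)=\|\varepsilon\|^2+R(\alpha)-2\operatorname{tr}\{P\,\Gamma(f-S_hf)\}+o_p(R(\alpha)).\tag{7}$$
The bias of the criterion is thus governed by the remainder of a Fourier series.

*Part (a).* By (7) and Lemma 1, it is enough to prove
$$\|\Gamma(f-S_hf)\|\le4b\sum_{2^l\le T}\rho(h+2^l).\tag{8}$$
The argument is a dyadic splitting of the kind used for triangular truncation (Kwapień and Pełczyński, 1970).

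For an entry $(i,j)$ with $j-i>h$, put $k=j-h+1$ and $\Delta_l=\lfloor k/2^l\rfloor-\lfloor i/2^l\rfloor$. We have $\Delta_0\ge2$ and $|\Delta_l-2\Delta_{l+1}|\le1$. Hence exactly one $l$ has $\Delta_l\ge2>\Delta_{l+1}$. Call it the level of the entry. At that level $\Delta_l\in\{2,3\}$ and $j-i\ge h+2^l$.

Whether an entry has level $l$ depends only on the dyadic intervals of length $2^l$ that contain $i$ and $k$. So the entries with a given level and a given value of $\Delta_l$ form rectangular blocks with disjoint rows and disjoint columns. Each block is the cross-covariance matrix of two stretches at least $h+2^l$ apart, and has norm at most $b\rho(h+2^l)$. Summing over levels, the two values of $\Delta_l$, and the two sides of the diagonal gives (8).

*Part (b).* Consider integers $d=d_T\to\infty$ with $d\le T^{2/5}$ and $(h+1)d/T\to0$. I first show that it suffices to find such $d$, an admissible $f$, and a subsequence along which
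$$\|S_hf\|_\infty=O(1),\qquad \limsup\,[2S_hf-f]_d<0.\tag{9}$$

Take the cosine regressions of dimensions $d_0=\lceil\sqrt d\rceil$ and $d$. Let $m(t)=\sum_{j\ge1}\theta_j\cos\pi jt$, where $0<\theta_{j+1}\le\theta_j/3$ and the $\theta_j$ fall so quickly that $T(\sum_{j\ge d_0}\theta_j)^2\le1$ for all $T$. This is possible because $d_0\to\infty$. Then $B\le1$ for both models.

On the grid, each cosine with $j\ge T$ is zero or, up to sign, a cosine with index below $T$. The coefficient of $\cos(\pi dt_i)$ in $\mu$ is therefore at least $\theta_d-\sum_{j>d}\theta_j>0$, so both models are misspecified.

By (7) and Lemma 3, the criterion of the large model minus that of the small model is $d\,[2S_hf-f]_d+o_p(d)$. Under (9), CV selects the large model with probability tending to one. Its loss is of order $d$, while the small model has loss $O_p(\sqrt d)$. This gives the conclusion.

It remains to construct $f$. We may assume $r(n)\to0$. If it does not, replace it by $1/\log(n+1)$, which defines a smaller class and still has $\Lambda_T\not\to0$. Now
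$$\Lambda_T\le2Z_T+Z_T'\quad(h\ge1),\qquad Z_T=\sum_{j=1}^h\frac{r(h+j)}j,\qquad Z_T'=\sum_{h<2^l\le T}r(2^l).$$
So along some subsequence, and for some $c>0$, one of three cases holds.

*Case 1: $h$ is constant.* Take $f=1+4K_n$ with $n=8(2h+1)$. The errors are finitely dependent, $S_hf\le3/2$, and $[f]_d\to5$. Hence (9) holds.

*Case 2: $h\to\infty$ and $Z_T\ge c$.* I adapt Fejér's example of a divergent Fourier series (Zygmund, 1959, Chapter VIII). Put $\tau_j=r(h+j)/(jZ_T)$, so that $\sum_{j=1}^h\tau_j=1$, and let
$$g=\sum_{j=1}^h\tau_j\{\cos(h+j)\omega-\cos(h-j)\omega\}=-2\sin(h\omega)\sum_{j=1}^h\tau_j\sin j\omega.$$
The partial sums of $\sum_j\sin(j\omega)/j$ are uniformly bounded, so summation by parts gives $\|g\|_\infty\le Cr(h)$. By (3), $H_n(g)$ is at most $Cr(h)$ for $n\le h$, at most $Cr(n)$ for $h<n\le2h$, and zero for $n>2h$.

Fix $0<\delta\le1/4$. Thin the subsequence to $T_1<T_2<\cdots$, with corresponding $h_k$ and $g_k$, so that
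$$h_{k+1}>2h_k,\quad r(h_{k+1})\le\tfrac12r(h_k),\quad \sum_k\|g_k\|_\infty\le\delta,\quad h_k\sum_{s>k}\|g_s\|_\infty\to0.$$
Let $f=1+\sum_kg_k$. It is continuous and $|f-1|\le\delta$. Summing the bounds on $H_n(g_k)$ and using (2) gives $\rho(n)=O(r(n))$. At $T=T_k$, uniformly in $\omega$,
$$S_hf=1+\sum_{s<k}g_s-\sum_{j=1}^h\tau_j\cos(h-j)\omega+o(1).$$
This is bounded. On the band it is at most $\delta+o(1)$, because $hd/T\to0$. Hence $[2S_hf-f]_d\le3\delta-1+o(1)$, and (9) holds.

*Case 3: $h\to\infty$ and $Z_T'\ge c$.* Choose integers $J=J_T\to\infty$ with $Jr(h)\to0$, and require $d\le J$. Keep only the terms of $Z_T'$ with $2^Jh<2^l\le2^{-J}T$. This removes at most $2J$ terms, each at most $r(h)$, so the remaining sum is eventually at least $c/2$. Let $g$ be the hump with weights proportional to $r(2^l)$ on the remaining scales.

Thin the subsequence so that $h_{k+1}>T_k$, and define $f$ by (5). Since $c_l\le8r(2^l)/c$, (6) gives $\rho(n)=O(r(n))$.

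Let $T=T_k$ with $k$ odd. The trigonometric polynomial $f_{k-1}$ has degree less than $h$, is bounded by 5, and equals 1 at zero. By Bernstein's inequality its derivative is at most $5h$ in absolute value, so it tends to 1 uniformly on the band. Also
$$\|S_hf-f_{k-1}\|_\infty\le(2h+1)\int g_k\le\frac{4(2h+1)}{2^Jh}\to0.$$
By (4) and $2^{-J}d\to0$, $g_k\to4$ uniformly on the band. Finally, $[g_{k+1}]_d\le(T/d)\int g_{k+1}\le4/d$. Thus $[S_hf]_d\to1$ and $[f]_d\to5$, and (9) holds. ∎

Call a sequence $h=o(T)$ *valid for $r$* if the conclusion of Theorem 1(a) holds.

**Corollary 1.** *A valid block length exists if and only if $r(n)\log n\to0$. In that case $h=\lfloor T^\beta\rfloor$ is valid for every $0<\beta<1$. All sequences with $h\to\infty$ and $h/T\to0$ are valid if and only if $\sum_lr(2^l)<\infty$.*

*Proof.* The first two claims follow from $\Lambda_T\ge r(2T)\log_2T$ and, for $h\ge1$, $\Lambda_T\le r(h)(1+\log_2T)$. If $\sum_lr(2^l)<\infty$ and $h\to\infty$, then $\Lambda_T\to0$ by dominated convergence. If the sum diverges, then $\sum_lr(h+2^l)=\infty$ for each fixed $h$. So $\Lambda_T\to\infty$ when $h$ grows slowly enough. ∎

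The last condition is the classical one for continuity of the spectral density (Ibragimov and Rozanov, 1978). Continuity itself is not enough for $h$-block CV, as the next remark shows.

**Remark 1.** For $r(n)=1/\log(n+1)$, Case 2 applies to every $h\to\infty$ with $h/T\to0$. The spectral density in that example is continuous and within any prescribed $\delta$ of white noise. By (7) with $h=0$, LOO CV on the same data has $\Theta_T\le1+O(\delta)+o_p(1)$ for small $\delta$. Deleting blocks can therefore turn a nearly optimal criterion into one whose loss ratio diverges.

### 3.2 Arbitrary Selection Rules

The lower bounds in this section use one pair of candidates. Model 0 is the cosine regression of dimension $d_0=\lceil T^{1/3}\rceil$, and model 1 is the cosine regression of dimension $d=\lfloor T^{2/5}\rfloor$. Fix $T_0$ so that $d_0<d\le T/2$ for all $T\ge T_0$.

**Theorem 2.** *For every rule for choosing between models 0 and 1, there are a continuous $m$ and a stationary Gaussian error process with*
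$$1\le f\le5,\qquad \gamma_j(f)=o(1/j),\qquad \rho(n)\to0,$$
*such that both models are misspecified for all $T\ge T_0$ and the rule is not asymptotically optimal. More precisely, one of the following holds.*

*(i) The errors are a finite-order moving average, and for some $c>1$, $\Pr(\Theta_T>c)>1/3$ for infinitely many $T$.*

*(ii) For every $c<\infty$, $\Pr(\Theta_T>c)>1/3$ for infinitely many $T$.*

In particular, a rule that is optimal for all continuous means and all moving average errors has a loss ratio that is unbounded in probability for some strongly mixing errors.

*Proof.* The proof produces a failure at one sample size at a time and then combines the failures in a single pair $(m,f)$.

*Step 1: combining failures.* Consider pairs with $m\in C[0,1]$ and even $f$ with $1\le f\le5$. They form a complete metric space under $\|m-m'\|_\infty+\int|f-f'|$. Say that a pair *fails at* $(T,c)$ if
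$$\Pr\{L(\hat\alpha)>c\min_\alpha L(\alpha)\}>1/3.$$
The set of such pairs is open. Indeed, the density of $y$ and the losses at each fixed $y$ are continuous in the pair, so the probability is lower semicontinuous by Fatou's lemma.

Misspecification at a given $T$ is also an open condition, and it can always be arranged. The function $(t-\frac12)_+$ vanishes at $d$ or more grid points without vanishing at all of them. It therefore cannot agree on the grid with a polynomial of degree below $d$ in $\cos\pi t$. Hence for any $m$ and all but countably many $\theta$, the mean $m+\theta(t-\frac12)_+$ makes both models misspecified at every $T\ge T_0$.

Each stage of the construction starts from a closed ball whose center has a Lipschitz mean. Step 2 finds an interior pair, again with a Lipschitz mean, that fails at some $(T,c)$ with $T$ larger than at all earlier stages. Perturb its mean slightly as just described. Then choose a closed ball around it, inside the old ball and of at most half the radius. Take it small enough that the failure, and misspecification at sample sizes $T_0,\dots,T$, hold throughout. The balls shrink to one pair, which has all these properties at once.

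*Step 2: one stage.* Keep a counter $N$, and begin with $m=0$, $f=1$ and $N=1$. At every stage $f$ is a partial sum of (5) with an even number of humps, so $[f]_d\to1$ as $T\to\infty$.

For large $T$, let $n$ be the power of two in $(T/4d,\,T/2d]$. Let $g$ be the hump with weight $4/N$ on each of the scales $n,n/2,\dots,n/2^{N-1}$. These eventually exceed all scales in $f$. By (4),
$$[g]_d\ge3,\qquad T\int g\le2^{N+3}d.$$
Draw independent $\zeta\sim N(0,\Gamma(g))$ and $\xi\sim N(0,\Gamma(f))$, and give the rule the data $y_i=m(t_i)+\zeta_i+\xi_i$. There are two ways to read these data, and Lemma 4 gives the losses under each.

- If $\zeta$ is part of the error, then $L(0)=o_p(d)$ and $L(1)\ge4d+o_p(d)$.
- If $\zeta$ is part of the mean, then $L(0)-L(1)\ge2d+o_p(d)$ and $L(1)\le2^{N+3}d+o_p(d)$.

Suppose the rule picks model 1 with probability at least $1/2$ for infinitely many $T$. For a large such $T$, the pair $(m,f+g)$ fails at $(T,N)$. It is interior to the current ball because $\int g\to0$. By openness the same is true of $(m,f+g-g')$, where $g'$ is a hump with weight $4/N$ on each of $N$ sufficiently large scales. Take this pair and increase $N$ by one.

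Otherwise the rule picks model 0 with probability at least $1/2$ for all large $T$. Under the second reading, the loss ratio then exceeds $c=1+2^{-N-3}$ with probability at least $1/2-o(1)$. Also $\max_i|\zeta_i|\xrightarrow{p}0$. So for large $T$ there is a value of $\zeta$, as small as we like in maximum norm, given which the ratio exceeds $c$ with probability above $1/3$. Add its piecewise linear interpolant, constant near the endpoints, to $m$. The new pair fails at $(T,c)$. Leave $f$ and $N$ unchanged.

*Step 3: the limit.* If the first move is made only finitely often, then $f$ and $N$ are eventually constant. The limiting $f$ is a positive trigonometric polynomial, so the errors are a finite-order moving average and (i) holds. If it is made infinitely often, then $N\to\infty$ and (ii) holds. In that case $f$ has the form (5) with weights tending to zero, and (6) gives $\gamma_j(f)=o(1/j)$ and $\rho(n)\to0$. ∎

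Without mixing, the best guarantee can be computed exactly.

**Theorem 3.** *Let $\kappa>1$.*

*(a) Suppose the candidates are nested and Assumption 1 holds with $1\le f\le\kappa$. Then the minimizer of $\|e\|^2+(1+\kappa)p(\alpha)$ has $\Theta_T\le\kappa+o_p(1)$.*

*(b) For every rule for choosing between models 0 and 1 and every $c<\kappa$, there are a continuous $m$ and a spectral density with $1\le f\le\kappa$ such that both models are misspecified for all $T\ge T_0$ and $\Pr(\Theta_T>c)>1/3$ for infinitely many $T$.*

*Proof.* (a) Put $U=(1+\kappa)p-V$. By Lemma 1, the criterion is $\|\varepsilon\|^2+B+U+o_p(R)$. Let $\alpha^*$ minimize $R$. In passing from the smaller of $\hat\alpha,\alpha^*$ to the larger, $B$ falls by some $\Delta B\ge0$, and $p,V,U$ rise by $\Delta p,\Delta V,\Delta U$. Both $\Delta V$ and $\Delta U$ lie in $[\Delta p,\kappa\Delta p]$. Write $o$ for terms that are $o_p(R(\hat\alpha))$.

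If $\hat\alpha$ is the larger model, then $\Delta U\le\Delta B+o$, so $\Delta V\le\kappa\Delta B+o$. Therefore
$$R(\hat\alpha)=B(\hat\alpha)+\Delta V+V(\alpha^*)\le\kappa R(\alpha^*)+o.$$
If it is the smaller model, then $\Delta B\le\Delta U+o\le\kappa\Delta V+o$. Therefore
$$R(\hat\alpha)=B(\alpha^*)+\Delta B+V(\hat\alpha)\le\kappa R(\alpha^*)+o.$$
Lemma 1 converts the bound on risks into the bound on losses.

(b) Use Step 1 above with $\kappa$ in place of 5, starting from $m=0$ and $f=1$. At each stage $f$ will equal 1 near zero. Let $s$ be the indicator of the band and let
$$g=(\kappa-1)\,\mathbf 1\{\pi/T\le|\omega|\le\pi d/T\}.$$
For large $T$, $f=1$ on the band. So $1\le f+g\le\kappa$, and $f+g$ equals 1 near zero.

Give the rule Gaussian data with mean $(m(t_i))$ and covariance $\Gamma(s+g+f)$. Lemma 4 again gives two readings.

- If the random part of the mean has spectrum $s$ and the errors have spectrum $f+g$, then $(L(0),L(1))/d\xrightarrow{p}(1,\kappa)$.
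- If the random part of the mean has spectrum $s+g$ and the errors have spectrum $f$, then $(L(0),L(1))/d\xrightarrow{p}(\kappa,1)$.

Under one of the readings the loss ratio exceeds $c$ with probability at least $1/2-o(1)$. Fix a small value of the random part of the mean as in Step 2, and use the corresponding error spectrum. Since $\int g\to0$, this gives an interior pair that fails at $(T,c)$. ∎

### 3.3 A Criterion for Any Known Mixing Rate

Suppose $r(n)\to0$ and $\bar p=\max_\alpha p(\alpha)=o(T)$. Define
$$\Omega(x)=\inf_{n\ge1}\{r(n)+n^2x\},\qquad \delta_T=(\bar p/T)^{1/2},\qquad \eta_T=\Omega(\delta_T)^{1/2}.$$

By (1), the ideal Mallows penalty is $2\int w_Pf$. The residuals say little about $f$ where $w_P$ is near $T$, since the fit removes those frequencies. The remedy is to spread $w_P$ over nearby frequencies, using the decomposition of Calderón and Zygmund (1952).

Bisect $[-\pi,\pi]$ repeatedly, and stop at each maximal interval on which the average of $w_P$ exceeds $\eta_TT$. Let $\bar w_P$ equal that average on each stopped interval and equal $w_P$ elsewhere. It is even almost everywhere. Select the model that minimizes
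$$\|e\|^2+2e'Qe,\qquad Q=\Gamma(\bar w_P)/T.\tag{10}$$

**Theorem 4.** *Suppose Assumption 1 holds, $\bar p=o(T)$, and $\rho(n)=O(r(n))$ with $r(n)\to0$. Then the minimizer of (10) is asymptotically optimal.*

*Proof.* The proof is given in the appendix. ∎

The rule needs no leverage condition and no knowledge of $a$ or $b$. If $r(n)\not\to0$, every process has $\rho(n)=O(r(n))$, and Theorem 3(b) applies. So under the other conditions of Theorem 4, a rule that is optimal throughout the class exists if and only if $r(n)\to0$.

## 4 Implications and Discussion

The counterexamples satisfy Assumption 1 of Lusompa (2025). The means and regressors are bounded and nonrandom, so its moment conditions hold. Since $f$ is bounded, the average of $\mu_i\varepsilon_i$ and of each regression score has variance $O(1/T)$. The candidates are misspecified linear regressions with $p^2/T\to0$. This covers all parts except the stability conditions (b) and (f).

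For those, the proof of Lemma 2 gives $Py-\tilde\mu=De$ with $\|De\|^2=o_p(R)$. So the leave-out and full-sample losses have ratio tending to one, which is (f). The same proof gives
$$E(De)_i^2\le4\lambda_TP_{ii}\,(B+b).$$
In Theorem 1(b) this tends to zero because $B\le1$. For LOO CV in Theorems 2 and 3 it is $O(d^2/T)$. Thus (b) holds, in mean square and uniformly in $i$.

The gap in Lusompa's argument is one of scale. It shows that the averaged cross terms are $o_p(1)$. Optimality of the ratio requires their differences across models to be small relative to $L/T$, which may itself tend to zero. Theorem 2 shows that changing the criterion cannot close this gap. That theorem also covers data-driven block lengths and pseudo-out-of-sample rules, although I have not verified the additional stability conditions that Lusompa imposes on the latter.

Criteria also differ in the limit. Under the assumptions of Section 3, the results can be summarized as follows.

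| Information about the errors | What can be guaranteed |
|---|---|
| $\rho=O(r)$ with $\sum_l r(2^l)<\infty$ | $h$-block CV is optimal for every $h\to\infty$ with $h=o(T)$ |
| $\rho=O(r)$ with $r(n)\log n\to0$ | $h$-block CV is optimal for $h=\lfloor T^\beta\rfloor$ |
| $\rho=O(r)$ with $r\to0$ but $r(n)\log n\not\to0$ | No nonrandom $h=o(T)$ is valid, but (10) is optimal |
| $\rho(n)\to0$ at an unknown rate | No rule is optimal throughout the class |
| Only $1\le f\le\kappa$, with nested models | Loss ratio $\kappa$, and nothing smaller |

The failures occur along subsequences, which is enough to rule out optimality. I do not show failure at every large sample size. The lower bounds carry over to any larger class of errors or designs. The positive results use normality only through the moment bound in Lemma 1, but they do not cover lagged dependent variables or nonlinear estimators.

## 5 Conclusion

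For least squares with nonrandom regressors and stationary Gaussian errors, a law of large numbers cannot support a general optimality theorem for any selection rule, and neither can strong mixing. Under the spectral and design conditions used here, a known mixing rate is enough. For $h$-block CV with a nonrandom block length, that rate must be $o(1/\log n)$.

## Appendix

### Proof of Theorem 4

Write $w,\bar w,\eta,\delta$ for $w_P,\bar w_P,\eta_T,\delta_T$, and normalize lengths so that $[-\pi,\pi]$ has length one. We have $\eta\to0$. Also $\eta\ge\delta$, because $\Omega(\delta)\ge\delta$ and $\delta\le1$.

Since $\int w=p\le\eta T$, the whole interval is not stopped. Maximality then gives $0\le\bar w\le2\eta T$ almost everywhere. The stopped intervals have total length at most $p/(\eta T)\le\delta$. Hence $Q$ is positive semidefinite with $\|Q\|\le2\eta$, $\operatorname{tr}Q=p$ and $\|Q\|_F^2\le2\eta p$. By Lemma 1, the criterion (10) equals
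$$\|\varepsilon\|^2+R+2\{\operatorname{tr}(Q\Gamma(f))-V\}+o_p(R).$$

Let $f^*=\sum_{|j|<T}(1-|j|/T)\gamma_j(f)\cos j\omega$ be the Fejér mean of $f$. Then $\operatorname{tr}(Q\Gamma(f))=\int\bar wf^*$, so
$$\operatorname{tr}(Q\Gamma(f))-V=\int(\bar w-w)f^*+\int w(f^*-f).\tag{11}$$
It suffices to show that both terms are $o(p)$, uniformly in $\alpha$.

*First term.* For an arc $I$, let $\operatorname{osc}_Ig$ be the mean absolute deviation of $g$ from its average on $I$. The link between mixing and small mean oscillation is due to Helson and Sarason (1967) and Sarason (1975). I need a quantitative form, which follows from two standard facts.

- By Nehari's (1957) theorem, there is a function $\phi$ with $\|\phi\|_\infty=H_n(f)$ whose Fourier coefficients equal $\gamma_j(f)$ for all $j\ge n$.
- If $\phi_+$ is the positive-frequency part of a bounded function $\phi$, then $\operatorname{osc}_I\phi_+\le C\|\phi\|_\infty$ for every arc (Garnett, 1981, Chapter VI).

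By (2), $\|\phi\|_\infty\le b\rho(n)$. The function $f-2\operatorname{Re}\phi_+$ is a trigonometric polynomial of degree less than $n$ with coefficients at most $2b$ in modulus. Its Lipschitz constant is at most $Cn^2$. Thus $\operatorname{osc}_If\le C\{r(n)+n^2|I|\}$ for every $n$, and so $\operatorname{osc}_If\le C\Omega(|I|)$. The same bound holds for $f^*$, which is an average of translates of $f$.

On each stopped interval, $\bar w-w$ has mean zero and is at most $T$ in absolute value. It vanishes elsewhere. Therefore
$$\Big|\int(\bar w-w)f^*\Big|\le T\sum_I|I|\operatorname{osc}_If^*\le\frac p\eta\,C\,\Omega(\delta)=C\eta p.$$

*Second term.* By (1) it equals $-\operatorname{tr}(PM)$, where $M_{ij}=|i-j|\gamma_{i-j}(f)/T$. For a unit vector $x$,
$$x'Mx=\frac2T\sum_{t=1}^{T-1}\operatorname{Cov}\Big(\sum_{i\le t}x_i\varepsilon_i,\ \sum_{j>t}x_j\varepsilon_j\Big).$$
Splitting the first sum at $t-n$ bounds each covariance in absolute value by $b\rho(n)+b(\sum_{t-n<i\le t}x_i^2)^{1/2}$. The Cauchy–Schwarz inequality over $t$ then gives
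$$\|M\|\le2b\{\rho(n)+(n/T)^{1/2}\}.$$
With $n=\lceil\sqrt T\rceil$ this tends to zero, so the second term in (11) is $o(p)$. ∎

**Lemma 1.** *Under Assumption 1, uniformly in $\alpha$,*
$$L=R+o_p(R),\qquad \|e\|^2=\|\varepsilon\|^2+R-2V+o_p(R).$$
*If nonrandom matrices $A=A(\alpha)$ satisfy $\|A\|\to0$ and $\|A\|_F^2/p\to0$ uniformly, then also*
$$\|Ae\|^2=o_p(R),\qquad e'Ae=\operatorname{tr}(A\Gamma(f))+o_p(R).$$

*Proof.* Suppose a nonrandom matrix $G$ and vector $z$ satisfy $\|G\|_F^2+\|z\|^2\le CR(\alpha)$. The Gaussian forms $\varepsilon'G\varepsilon-\operatorname{tr}(G\Gamma(f))$ and $z'\varepsilon$ have $2q$-th moments at most $CR(\alpha)^q$. By Markov's inequality, a union bound and Assumption 1(b), both are $o_p(R)$ uniformly.

The first two claims follow from $L=B+\varepsilon'P\varepsilon$ and
$$\|e\|^2=\|\varepsilon\|^2+B-\varepsilon'P\varepsilon+2\mu'(I-P)\varepsilon.$$
Next take $G=A$, $A'A$ and $AA'$. This gives $\varepsilon'A\varepsilon=\operatorname{tr}(A\Gamma(f))+o_p(R)$ and $\|A\varepsilon\|^2+\|A'\varepsilon\|^2=o_p(R)$. Since $\|e-\varepsilon\|^2=L$, the last two claims follow from the Cauchy–Schwarz inequality. ∎

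**Lemma 2.** *Under Assumptions 1 and 2, (7) holds along any sequence of sample sizes on which $\|\Gamma(S_hf)\|$ is bounded.*

*Proof.* Write $P=XX'$ with $X'X=I$. Let $x_i$ be the $i$-th row of $X$, and put $G_i=\sum_{|j-i|\le h}x_j'x_j$. Then $\|G_i\|\le\lambda_T\le1/2$ for large $T$. The normal equations give
$$\hat\beta-\tilde\beta_{-i}=(I-G_i)^{-1}\sum_{|j-i|\le h}x_j'e_j.$$
So the vector $\tilde\mu$ of leave-out fits satisfies $Py-\tilde\mu=De$, where
$$D_{ij}=x_i(I-G_i)^{-1}x_j'\,\mathbf 1\{|i-j|\le h\}.$$

We have $|D_{ij}|\le2(P_{ii}P_{jj})^{1/2}$. Bounding row and column sums gives $\|D\|\le2\lambda_T$. Also $\sum_jD_{ij}^2\le4\lambda_TP_{ii}$, so $\|D\|_F^2\le4\lambda_Tp$. By Lemma 1,
$$CV=\|e+De\|^2=\|\varepsilon\|^2+R-2V+2\operatorname{tr}(D\Gamma(f))+o_p(R).$$

Let $z_i$ be the $i$-th row of $\Gamma(S_hf)X$. Then $\operatorname{tr}(D\Gamma(f))=\sum_ix_i(I-G_i)^{-1}z_i'$. Replacing each inverse by $I$ gives $\operatorname{tr}(P\Gamma(S_hf))$, with error at most
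$$2\lambda_T\|X\|_F\|\Gamma(S_hf)X\|_F=O(\lambda_Tp).$$
This proves (7). ∎

**Lemma 3.** *For bounded even $g$ and $1\le d<T$,*
$$\big|\operatorname{tr}(\Pi_d\Gamma(g))-d\,[g]_d\big|\le4(1+\log d)\|g\|_\infty.$$

*Proof.* Let $u_j$ be the $j$-th cosine regressor scaled to unit length. The vectors $u_0,\dots,u_{T-1}$ are orthonormal. Summing two geometric series gives, for $\pi j/T<|\omega|\le\pi$,
$$\Big|\sum_iu_j(i)e^{\iota i\omega}\Big|^2\le\frac{2\pi^2}{T(|\omega|-\pi j/T)^2}.$$
Hence the part of $\int w_{\Pi_d}$ outside the band is at most $\sum_{j<d}2/(d-j)\le2(1+\log d)$.

Both $w_{\Pi_d}$ and $T$ times the indicator of the band have integral $d$, and $w_{\Pi_d}\le T$. Their $L^1$ distance is therefore twice the part outside the band. The claim follows from (1). ∎

**Lemma 4.** *Consider models 0 and 1 of Section 3.2, and let $m$ be a fixed Lipschitz function. Let $s$ and $f$ be uniformly bounded spectral densities, which may depend on $T$, with $T\int s=O(d)$. Suppose $\mu_i=m(t_i)+\zeta_i$, where $\zeta\sim N(0,\Gamma(s))$ is independent of $\varepsilon\sim N(0,\Gamma(f))$. Then $\max_i|\zeta_i|\xrightarrow{p}0$ and*
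$$L(0)=T\int s+o_p(d),\qquad L(1)=T\int s-d\,[s]_d+d\,[f]_d+o_p(d).$$

*Proof.* Each $\zeta_i$ has variance $O(T^{-3/5})$, so a Gaussian union bound gives the first claim.

For any $v\in\mathbb R^T$, the cosine basis satisfies
$$\sum_{i<T}(v_{i+1}-v_i)^2=\sum_{j<T}4\sin^2\Big(\frac{\pi j}{2T}\Big)(u_j'v)^2\ge\frac{4d_0^2}{T^2}\|(I-\Pi_{d_0})v\|^2.$$
For $v=(m(t_i))$ the left side is $O(1/T)$. So $\|(I-P)v\|^2=O(T/d_0^2)=o(d)$ for both models. Since $\|\zeta\|^2=O_p(d)$, it follows that
$$L=\|\zeta\|^2-\|P\zeta\|^2+\|P\varepsilon\|^2+o_p(d).$$

Each term on the right is the squared norm of a centered Gaussian vector whose covariance matrix has bounded norm and trace $O(d)$. It therefore equals its mean plus $O_p(\sqrt d)$. The first mean is $T\int s$. For model 0 the other two are $O(d_0)=o(d)$. For model 1 they are $d\,[s]_d+o(d)$ and $d\,[f]_d+o(d)$ by Lemma 3. ∎
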